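# A direct proof of a dissipativity and stability criterion for linear coupled differential-difference systems with distributed delays

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the linear matrix inequality criterion of Feng, Nguang and Seuret for a linear coupled differential-difference system with two delays and $\mathbb L^2$ distributed delay kernels. The original proof rests on a Liapunov-Krasovskii theorem for coupled equations, on input-to-state stability of the difference equation, and on a dedicated integral inequality. Ours uses Bessel's inequality, integration by parts and one scalar differential inequality. It gives dissipativity and exponential stability along solutions with $H^1$ histories, with no separate assumption on the difference equation. A corollary extends exponential stability, in the supremum norm, to all bounded measurable initial histories. The criterion is taken in the form that the original proof uses: the approximation coefficients are the least-squares ones, and misprints in a differentiation condition and in the supply rate are corrected. Two scalar examples show that the printed statement is false without the first two of these provisions.

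## 1. Introduction

Coupled differential-difference systems (CDDSs) describe retarded, neutral and some singular delay systems within one model; see Gu & Liu (2009). When distributed delays are present, finite-dimensional stability tests can be obtained by approximating the kernels and keeping track of the error. Seuret *et al.* (2015) did this with Legendre polynomials. Feng, Nguang & Seuret (2017), cited below as [FNS], allowed a larger class of approximating functions. Their Theorem 1 deduces dissipativity and global asymptotic stability of a CDDS from linear matrix inequalities (LMIs).

The proof in [FNS] bounds a Krasovskii functional and its derivative by means of an integral inequality containing the approximation error [FNS, Lemma 3]. It keeps only the decrease of the functional in the finite-dimensional variable $x$. Stability of the full state is then drawn from [FNS, Lemma 2], which is stated without proof as a modification of Theorem 3 in Gu & Liu (2009). That theorem requires input-to-state stability of the difference equation, which is obtained in turn from a spectral assumption. The integral inequalities were later streamlined in Feng & Nguang (2018) and Feng *et al.* (2022, 2023). The CDDS criterion in the first of these works still passes through the theorem of Gu and Liu, and we know of no proof of the result of [FNS] that avoids it.

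In this paper we show that none of this stability theory is needed. The strict LMI makes the functional decrease in $x(t)$, $y(t)$ and $\dot y(t)$ together. After one exponentially weighted integral is added, the functional is therefore equivalent to the squared norm of the state and satisfies $\dot V\le-\alpha V$. The functional is that of [FNS]. Adding such an integral is a familiar device for retarded systems; see Chaillet *et al.* (2019, 2023). Our contribution is to observe that it applies here to the whole state, including the difference variable and its derivative.

Sections 2 and 3 define the matrices of the criterion and record the corrections to its printed form. Section 4 proves it for solutions with $H^1$ histories and then treats solutions with jumps, on which the functional of [FNS] is undefined. Section 5 contains the two counterexamples.

## Notation

The Euclidean norm is $|\cdot|$ and the supremum norm is $\|\cdot\|_\infty$. The space $H^1=H^1(-r_2,0;\mathbb R^\nu)$ has squared norm $\int(|\psi|^2+|\dot\psi|^2)$. It is the space $\mathcal A$ of [FNS] with an equivalent norm. The symmetric $n\times n$ matrices form $\mathbb S^n$. For a symmetric matrix $X$ and a vector or matrix $u$, we write
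$$X\langle u\rangle:=u^\top Xu .$$
Further, $\mathbf{Sy}(X)=X+X^\top$, $\mathbf{Col}$ stacks blocks vertically, $\oplus$ is the block diagonal sum, and $\otimes$ is the Kronecker product, taken after matrix products. Zero blocks $\mathsf O$ have the size required by context, and empty blocks are allowed. We put $y_t(\tau)=y(t+\tau)$ and omit $\mathsf d\tau$ when no confusion can arise.

## 2. Preliminaries and problem formulation

Let $r_2>r_1>r_0=0$ and $r_3=r_2-r_1$. For $i=1,2$, set $\mathcal I_i=[-r_i,-r_{i-1}]$ and $\varpi_i(\tau)=\tau+r_i$. Consider, for $t\ge0$,
$$
\begin{aligned}
\dot x(t)&=A_1x(t)+A_2y(t-r_1)+A_3y(t-r_2)+\int_{\mathcal I_1}\widetilde A_4y_t+\int_{\mathcal I_2}\widetilde A_5y_t+D_1w(t),\\
y(t)&=A_6x(t)+A_7y(t-r_1)+A_8y(t-r_2),\\
z(t)&=C_1x(t)+C_2y(t-r_1)+C_3y(t-r_2)+\int_{\mathcal I_1}\widetilde C_4y_t+\int_{\mathcal I_2}\widetilde C_5y_t\\
&\qquad+C_6\dot y(t-r_1)+C_7\dot y(t-r_2)+D_2w(t),
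\end{aligned}\tag{1}
$$
with $x(0)=\xi$ and $y=\psi$ on $[-r_2,0)$. The vectors $x,y,z,w$ have dimensions $n,\nu\ge1$ and $m,q\ge0$. The kernels are square integrable and $w$ is locally square integrable. By time invariance, starting at $t=0$ is no restriction.

For bounded measurable $\psi$, the method of steps gives a unique solution $(x,y)$: on each step of length $r_1$, substituting the second equation into the first leaves a linear Volterra equation for $x$. If $w=0$, Gronwall's inequality bounds the solution on each bounded interval by a constant times $|\xi|+\|\psi\|_\infty$.

We call a solution *regular* if $y_t\in H^1$ for all $t\ge0$. By the second equation, this holds exactly when $\psi\in H^1$ and $\psi(0^-)=A_6\xi+A_7\psi(-r_1)+A_8\psi(-r_2)$. The output $z$ and the functional of [FNS] both involve $\dot y$, and so presuppose a regular solution.

The data of the criterion are vector functions $f_i,\phi_i,g_i\in C^1(\mathcal I_i)$ and $\varphi_i\in\mathbb L^2(\mathcal I_i)$, where $\varphi_i$ may be empty. Each of $\mathbf{Col}(\varphi_i,f_i)$, $\phi_i$ and $g_i$ has linearly independent entries in $\mathbb L^2(\mathcal I_i)$. There are constant matrices such that
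$$
f_i'=M_if_i,\qquad \phi_i'=M_{i+2}f_i,\qquad(\varpi_ig_i)'=N_if_i,\tag{2}
$$
$$
\widetilde A_{i+3}=A_{i+3}\big(\mathbf{Col}(\varphi_i,f_i)\otimes I_\nu\big),\qquad
\widetilde C_{i+3}=C_{i+3}\big(\mathbf{Col}(\varphi_i,f_i)\otimes I_\nu\big).\tag{3}
$$
Define
$$
\begin{gathered}
\mathsf F_i^{-1}=\int_{\mathcal I_i}f_if_i^\top,\qquad
\Phi_i^{-1}=\int_{\mathcal I_i}\phi_i\phi_i^\top,\qquad
\mathsf G_i^{-1}=\int_{\mathcal I_i}\varpi_ig_ig_i^\top,\\
\Gamma_i=\Big(\int_{\mathcal I_i}\varphi_if_i^\top\Big)\mathsf F_i,\qquad
\varepsilon_i=\varphi_i-\Gamma_if_i,\qquad
\mathsf E_i=\int_{\mathcal I_i}\varepsilon_i\varepsilon_i^\top .
\end{gathered}\tag{4}
$$
Linear independence makes $\mathsf F_i,\Phi_i,\mathsf G_i,\mathsf E_i$ positive definite. The choice of $\Gamma_i$ gives $\int_{\mathcal I_i}\varepsilon_if_i^\top=\mathsf O$.

**Remark 1.** The indices $1,2$ replace the acute and grave accents of [FNS], and evident misprints in integration limits and block sizes have been corrected. Two further points differ from the printed statement.

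- (a) That statement allows any $\Gamma_i$. Its proof uses the least-squares value (4) in [FNS, (60)].
- (b) Condition [FNS, (45)] is printed as $\varpi_ig_i'=N_if_i$. The identities [FNS, (73)–(74)] use the last relation in (2).

Section 5 shows that the criterion is false under either printed reading.

Along a regular solution, put
$$
\begin{gathered}
a_i=\int_{\mathcal I_i}f_i\otimes y_t,\qquad b_i=\int_{\mathcal I_i}(\mathsf E_i^{-1}\varepsilon_i)\otimes y_t,\\
\eta=\mathbf{Col}\big(x(t),y(t-r_1),y(t-r_2),a_1,a_2\big)\in\mathbb R^l,\\
\vartheta=\mathbf{Col}\big(\dot y(t-r_1),\dot y(t-r_2),w(t),\eta,b_1,b_2\big).
\end{gathered}
$$
With $T_i=\mathbf{Col}(\Gamma_i,I)\otimes I_\nu$ and $T_{i+2}=\mathbf{Col}(\mathsf E_i,\mathsf O)\otimes I_\nu$, we have $\int_{\mathcal I_i}\mathbf{Col}(\varphi_i,f_i)\otimes y_t=T_ia_i+T_{i+2}b_i$. Hence (1) gives, almost everywhere,
$$
\dot x=\mathbf A\vartheta,\qquad z=\Sigma\vartheta,\qquad\eta=\Theta_2\vartheta,\qquad y(t)=\Xi\eta,\qquad\dot y(t)=(A_6\mathbf A+Y)\vartheta,\tag{5}
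$$
where
$$
\begin{aligned}
\mathbf A&=\begin{bmatrix}\mathsf O_{n\times2\nu}&D_1&A_1&A_2&A_3&A_4T_1&A_5T_2&A_4T_3&A_5T_4\end{bmatrix},\\
\Sigma&=\begin{bmatrix}C_6&C_7&D_2&C_1&C_2&C_3&C_4T_1&C_5T_2&C_4T_3&C_5T_4\end{bmatrix},\\
\Theta_2&=\begin{bmatrix}\mathsf O_{l\times(2\nu+q)}&I_l&\mathsf O\end{bmatrix},\quad
\Xi=\begin{bmatrix}A_6&A_7&A_8&\mathsf O\end{bmatrix},\quad
Y=\begin{bmatrix}A_7&A_8&\mathsf O\end{bmatrix}.
\end{aligned}
$$
Finally, let $\Pi=\mathbf{Col}\big(\Xi,[\,\mathsf O\ \ I_{l-n}\,]\big)$, so that $\Pi\eta=\mathbf{Col}\big(y(t),y(t-r_1),y(t-r_2),a_1,a_2\big)$.

## 3. Mathematical preliminaries

**Definition 1 (Dissipativity).** System (1) is dissipative with supply rate $s$ if there is a differentiable functional $v$ on $\mathbb R^n\times H^1$ with the following property. Along every regular solution, $v(x(t),y_t)$ is locally absolutely continuous and $\dot v\le s(z(t),w(t))$ for almost every $t\ge0$.

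This is the definition of [FNS], read almost everywhere because $w$ and $\dot y$ are only so defined. The supply rate is
$$
s(z,w)=J_1^{-1}\langle\widetilde Jz\rangle+2z^\top J_2w+J_3\langle w\rangle,\qquad J_1\prec0,\quad J_3\in\mathbb S^q,\tag{6}
$$
with arbitrary $\widetilde J\in\mathbb R^{m\times m}$ and $J_2\in\mathbb R^{m\times q}$. It is the rate used in [FNS, (57)]. In [FNS, (24)] its first block is misprinted as $J_1$.

### 3.1. Integration by parts

Let $h\in C^1([a,b])$ and let $u$ be locally integrable. Then $\int_a^bh\otimes u_t=\int_{t+a}^{t+b}h(\sigma-t)\otimes u(\sigma)\,\mathsf d\sigma$ is locally absolutely continuous in $t$, and almost everywhere
$$
\frac{\mathsf d}{\mathsf dt}\int_a^bh\otimes u_t=h(b)\otimes u(t+b)-h(a)\otimes u(t+a)-\int_a^bh'\otimes u_t.\tag{7}
$$
If $u$ is of class $H^1$, the right side also equals $\int_a^bh\otimes\dot u_t$. So whenever $h'=Mf_i$ on $\mathcal I_i$, a regular solution satisfies
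$$
\int_{\mathcal I_i}h\otimes\dot y_t=(\mathsf B_i(h)\otimes I_\nu)\Pi\eta,\qquad
\begin{aligned}
\mathsf B_1(h)&=\begin{bmatrix}h(0)&-h(-r_1)&0&-M&\mathsf O\end{bmatrix},\\
\mathsf B_2(h)&=\begin{bmatrix}0&h(-r_1)&-h(-r_2)&\mathsf O&-M\end{bmatrix}.
\end{aligned}\tag{8}
$$
By (2) we may define $G_i=\mathsf B_i(\phi_i)$, $G_{i+2}=\mathsf B_i(f_i)$ and $H_i=\mathsf B_i(\varpi_ig_i)$. These are the six matrices in [FNS, (51)–(53)]. Taking $h=f_i$ gives
$$
\dot\eta=\Theta_1\vartheta,\qquad
\Theta_1=\mathbf{Col}\big(\mathbf A,\ [\,I_{2\nu}\ \ \mathsf O\,],\ (G_3\otimes I_\nu)\Pi\Theta_2,\ (G_4\otimes I_\nu)\Pi\Theta_2\big).\tag{9}
$$

### 3.2. Bessel's inequality

**Lemma 1.** *Let $h,u$ be square integrable vector functions on an interval, and let $\varpi\ge0$ be bounded and measurable. Suppose $K^{-1}=\int\varpi hh^\top\succ0$, and put $\zeta=\int\varpi\,h\otimes u$. Then $\int\varpi X\langle u\rangle\ge(K\otimes X)\langle\zeta\rangle$ for every $X\succeq0$.*

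*Proof.* Let $\hat u=(h^\top K\otimes I)\zeta$. Both $\int\varpi\,\hat u^\top Xu$ and $\int\varpi\,\hat u^\top X\hat u$ equal $(K\otimes X)\langle\zeta\rangle$. The difference of the two sides is therefore $\int\varpi X\langle u-\hat u\rangle\ge0$. □

Since $\varepsilon_i$ is orthogonal to $f_i$, the function $h=\mathbf{Col}(f_i,\mathsf E_i^{-1}\varepsilon_i)$ with weight $1$ has $K=\mathsf F_i\oplus\mathsf E_i$. Apply Lemma 1 to this $h$, then to $\phi_i$ with weight $1$, and then to $g_i$ with weight $\varpi_i$. By (8), for every $X\succeq0$,
$$
\int_{\mathcal I_i}X\langle y_t\rangle\ge(\mathsf F_i\otimes X)\langle a_i\rangle+(\mathsf E_i\otimes X)\langle b_i\rangle,\tag{10}
$$
$$
\int_{\mathcal I_i}X\langle\dot y_t\rangle\ge(G_i^\top\Phi_iG_i\otimes X)\langle\Pi\eta\rangle,\tag{11}
$$
$$
\int_{\mathcal I_i}\varpi_iX\langle\dot y_t\rangle\ge(H_i^\top\mathsf G_iH_i\otimes X)\langle\Pi\eta\rangle.\tag{12}
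$$

**Remark 2.** No novelty is claimed for this subsection. Lemma 1 and its proof are classical; for this form see [FNS, Corollary 1], Feng & Nguang (2018) and Feng *et al.* (2023). Inequality (10) is the case of [FNS, Lemma 3] that is needed. For a derivation of such a bound from the basic inequality, compare Appendix B of Feng *et al.* (2022).

## 4. Main results on dissipativity and stability analysis

Conditions (13)–(15) below are [FNS, (46)–(48)].

**Theorem 1.** *Let the data be as in (2)–(4) and (6). Suppose that $P\in\mathbb S^l$ and $Q_i,R_i,S_i,U_i\in\mathbb S^\nu$ satisfy*
$$
\mathbf P:=P+\big(\mathsf O_{n+2\nu}\oplus(\mathsf F_1\otimes Q_1)\oplus(\mathsf F_2\otimes Q_2)\big)+\sum_{i=1}^2\big(G_i^\top\Phi_iG_i\otimes S_i+H_i^\top\mathsf G_iH_i\otimes U_i\big)\langle\Pi\rangle\succ0,\tag{13}
$$
$$
Q_i,\ R_i,\ S_i,\ U_i\succeq0\qquad(i=1,2),\tag{14}
$$
$$
\widetilde{\boldsymbol\Omega}:=\begin{bmatrix}J_1&\mathsf O&\widetilde J\Sigma\\ *&-W&W(A_6\mathbf A+Y)\\ *&*&\boldsymbol\Omega\end{bmatrix}\prec0,\tag{15}
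$$
*where the blocks $*$ are fixed by symmetry, $W=S_1+r_1U_1$, $W_1=S_1-S_2-r_3U_2$, and*
$$
\begin{aligned}
\boldsymbol\Omega={}&\mathbf{Sy}\big(\Theta_2^\top P\Theta_1-\Sigma^\top J_2[\,\mathsf O_{q\times2\nu}\ \ I_q\ \ \mathsf O\,]\big)+(Q_1+r_1R_1)\langle\Xi\Theta_2\rangle-\sum_{i=1}^2(G_i^\top\Phi_iG_i\otimes U_i)\langle\Pi\Theta_2\rangle\\
&-\Big(W_1\oplus S_2\oplus J_3\oplus\mathsf O_n\oplus(Q_1-Q_2-r_3R_2)\oplus Q_2\oplus\bigoplus_{i=1}^2(\mathsf F_i\otimes R_i)\oplus\bigoplus_{i=1}^2(\mathsf E_i\otimes R_i)\Big).
\end{aligned}
$$
*Then (1) is dissipative with the supply rate (6). Moreover, there are $c,\alpha>0$ such that every regular solution with $w=0$ satisfies*
$$
|x(t)|^2+\|y_t\|_{H^1}^2\le c\,\mathsf e^{-\alpha t}\big(|\xi|^2+\|\psi\|_{H^1}^2\big),\qquad t\ge0.\tag{16}
$$

*Proof.* Take the functional of [FNS],
$$
v=P\langle\eta\rangle+\sum_{i=1}^2\int_{\mathcal I_i}\Big((Q_i+\varpi_iR_i)\langle y_t\rangle+(S_i+\varpi_iU_i)\langle\dot y_t\rangle\Big).
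$$
Point evaluations are bounded on $H^1$, so $v$ is a bounded quadratic form on $\mathbb R^n\times H^1$ and hence differentiable. Apply (10), (11) and (12) with $X=Q_i$, $S_i$ and $U_i$, respectively. Dropping the remaining nonnegative terms gives
$$
v\ge\mathbf P\langle\eta\rangle\ge\lambda_{\min}(\mathbf P)\,|x(t)|^2.\tag{17}
$$

By (7) and (9), $v$ is locally absolutely continuous along a regular solution, and
$$
\begin{aligned}
\dot v={}&2\eta^\top P\Theta_1\vartheta+(Q_1+r_1R_1)\langle y(t)\rangle-(Q_1-Q_2-r_3R_2)\langle y(t-r_1)\rangle-Q_2\langle y(t-r_2)\rangle\\
&+W\langle\dot y(t)\rangle-W_1\langle\dot y(t-r_1)\rangle-S_2\langle\dot y(t-r_2)\rangle-\sum_{i=1}^2\int_{\mathcal I_i}\big(R_i\langle y_t\rangle+U_i\langle\dot y_t\rangle\big).
\end{aligned}
$$
Apply (10) with $X=R_i$ and (11) with $X=U_i$, subtract (6), and use (5):
$$
\dot v-s\le\boldsymbol\Omega\langle\vartheta\rangle+W\langle\dot y(t)\rangle-J_1^{-1}\langle\widetilde Jz\rangle
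=\widetilde{\boldsymbol\Omega}\big\langle\mathbf{Col}\big(-J_1^{-1}\widetilde Jz,\ \dot y(t),\ \vartheta\big)\big\rangle .
$$
The vectors $x(t)$, $y(t)$ and $\dot y(t)$ are fixed linear functions of $\vartheta$. So (15) gives a constant $\gamma>0$, independent of the solution, with
$$
\dot v-s\le-\gamma\big(|x(t)|^2+|y(t)|^2+|\dot y(t)|^2\big).\tag{18}
$$
This proves dissipativity.

Now let $w=0$, so that $s\le0$. Put
$$
L(t)=\int_{-r_2}^0\mathsf e^{\tau}\big(|y_t(\tau)|^2+|\dot y_t(\tau)|^2\big)\mathsf d\tau,\qquad V=v+\gamma L .
$$
By (7), $\dot L\le|y(t)|^2+|\dot y(t)|^2-L$. Together with (18), this gives
$$
\dot V\le-\gamma\big(|x|^2+L\big).
$$
The quantity $L$ is equivalent to $\|y_t\|_{H^1}^2$. By (17) and the boundedness of $v$, there are thus $c_1,c_2>0$ with $c_1(|x|^2+L)\le V\le c_2(|x|^2+L)$. Hence $\dot V\le-(\gamma/c_2)V$, and (16) follows. □

**Remark 3.** The last paragraph replaces [FNS, Lemma 2], the theorem of Gu & Liu (2009) behind it, and the input-to-state stability of the difference equation. It works because (18) retains $|y(t)|^2+|\dot y(t)|^2$, which is discarded in [FNS, (66)].

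Theorem 1 covers every solution along which the functional of [FNS] is defined. However, [FNS] imposes no matching condition on $(\xi,\psi)$, and without one $y$ has jumps. The next corollary proves stability for those initial data as well.

**Corollary 1.** *Under the hypotheses of Theorem 1, there are $c,\alpha>0$ such that, for every $\xi$ and every bounded measurable $\psi$, the solution with $w=0$ satisfies*
$$
|x(t)|+\|y_t\|_\infty\le c\,\mathsf e^{-\alpha t}\big(|\xi|+\|\psi\|_\infty\big),\qquad t\ge0 .
$$

*Proof.* Let $\beta=|\xi|+\|\psi\|_\infty$. Say that a function *decays* if it is bounded by $c\beta\mathsf e^{-\alpha t}$ for $t\ge0$. The constants $c,\alpha>0$ may change from line to line but never depend on the initial data.

*The variable $x$.* By linearity and time invariance, the average $(\bar x,\bar y)(t)=\int_0^1\mathsf e^\sigma(x,y)(t+\sigma)\,\mathsf d\sigma$ is again a solution. By (7) it is regular, and its initial norm in $\mathbb R^n\times H^1$ is at most $c\beta$. So $\bar x$ and $\dot{\bar x}$ decay, by (16) and the first equation of (1). Formula (7) also gives
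$$
x(t+1)=\mathsf e^{-1}\big(x(t)+\bar x(t)+\dot{\bar x}(t)\big).
$$
This recursion has contraction factor $\mathsf e^{-1}$ and a decaying forcing term. Since $|x|\le c\beta$ on $[0,1]$, the function $x$ decays.

*The variable $y$.* Suppose that $u=(\lambda_1A_7+\lambda_2A_8)u$, with $u\in\mathbb C^\nu$ and $|\lambda_1|,|\lambda_2|\le1$. We have $W_1\succ0$, because $-W_1$ is a diagonal block of $\widetilde{\boldsymbol\Omega}$. The Hermitian form of $\widetilde{\boldsymbol\Omega}$ at $\mathbf{Col}(0_m,u,\lambda_1u,\lambda_2u,0)$ equals
$$
u^*\big(W-|\lambda_1|^2W_1-|\lambda_2|^2S_2\big)u\ \ge\ u^*(r_1U_1+r_3U_2)u\ \ge\ 0 ,
$$
so (15) forces $u=0$. Therefore
$$
(I-\lambda_1A_7-\lambda_2A_8)^{-1}=\sum_{j,k\ge0}Z_{jk}\lambda_1^j\lambda_2^k\tag{19}
$$
is holomorphic on a neighbourhood of the closed unit bidisc. Cauchy's estimates give $\|Z_{jk}\|\le c\rho^{j+k}$ for some $\rho<1$.

Let $y^+$ equal $y$ for $t\ge0$ and vanish for $t<0$. Put $\chi(t)=y^+(t)-A_7y^+(t-r_1)-A_8y^+(t-r_2)$. This function vanishes for $t<0$, is bounded by $c\beta$ on $[0,r_2]$, and equals $A_6x(t)$ afterwards. Hence it decays. Replacing $\lambda_1,\lambda_2$ in (19) by the shifts through $r_1,r_2$ gives
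$$
y^+(t)=\sum_{j,k\ge0}Z_{jk}\,\chi(t-jr_1-kr_2),
$$
where the sum is finite for each $t$. Decrease $\alpha$ until $\rho\mathsf e^{\alpha r_2}<1$. Then $|y^+(t)|\le c\beta\mathsf e^{-\alpha t}\sum_{j,k}(\rho\mathsf e^{\alpha r_2})^{j+k}$, so $y$ decays. □

**Remark 4.** Setting $\lambda_i=\mathsf e^{-r_i\lambda}$ in (19) shows that the spectral assumption [FNS, (2)] follows from the LMIs. If input-to-state stability of the difference equation is granted, as in [FNS], the second half of the proof is not needed for asymptotic stability. The block of (15) used there is an LMI of the type introduced by Carvalho (1996). The test vector argument is known, as is the resulting decay for pure difference equations; see Fridman (2002) and Corollaries 1 and 2 of Damak *et al.* (2013). The smoothing in the first half is a weighted Steklov average.

## 5. Numerical examples

The two examples below show that both provisions of Remark 1 are necessary. They can be checked by hand.

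In both, $n=\nu=1$, $m=q=0$, $r_1=1$ and $r_2=2$. We take $A_6=1$ and $A_2=A_3=A_7=A_8=\widetilde A_5=0$, so that $y=x$ and the spectral assumption of [FNS] holds trivially. Let $f_i=\phi_i=g_i=1$ and let $\varphi_2$ be empty. Then $\mathsf F_i=\Phi_i=1$ and $\mathsf G_i=2$. For $\sigma>0$, choose
$$
P=p\oplus\mathsf O_4,\quad R_1=2,\quad U_2=0,\quad Q_1=3\sigma,\quad S_1=2\sigma,\quad Q_2=R_2=S_2=\sigma,
$$
with $p$ and $U_1\ge0$ specified below.

Write $\vartheta=\mathbf{Col}(u_1,u_2,x,y_1,y_2,a_1,a_2,b_1)$. Since $W>0$, a Schur complement shows that (15) is equivalent to negative definiteness of
$$
\Psi+\sigma\big(3x^2+2(\mathbf A\vartheta)^2-u_1^2-u_2^2-y_1^2-y_2^2-a_2^2\big),
$$
where
$$
\Psi=2px\,\mathbf A\vartheta+2x^2-2a_1^2-2\mathsf E_1b_1^2+U_1\big((\mathbf A\vartheta)^2-(x-y_1)^2\big).
$$
Here $\mathbf A\vartheta$ depends only on $x,a_1,b_1$. So (15) holds for small $\sigma$ whenever $\Psi\le-c(x^2+a_1^2+b_1^2)$ for some $c>0$. If also $\mathbf P\succeq0$, adding a small positive multiple of the identity to $P$ gives (13) and preserves (15).

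### 5.1. A coefficient other than the least-squares one

The equation
$$
\dot x(t)=-2x(t)+\int_{-1}^0(2\tau+3)\,x(t+\tau)\,\mathsf d\tau
$$
has the solution $x\equiv1$, so it is not asymptotically stable. Take $\varphi_1=2\tau+3$, and use $\Gamma_1=1$ in place of the least-squares value $2$. Then $\varepsilon_1=2\tau+2$, $\mathsf E_1=\frac43$ and $\mathbf A\vartheta=-2x+a_1+\frac43b_1$. With $p=1$ and $U_1=0$, we have $\mathbf P\succeq0$ and
$$
\Psi=-\tfrac56x^2-2\big(a_1-\tfrac x2\big)^2-\tfrac83\big(b_1-\tfrac x2\big)^2 .
$$
The LMIs are therefore feasible. The matrices $N_i$ play no role, because $U_1=U_2=0$.

### 5.2. The printed differentiation condition

Consider the unstable equation $\dot x=x$. Let $\varphi_1$ be empty, so that $\Gamma_1$ and $b_1$ are absent. The printed condition $\varpi_ig_i'=N_if_i$ gives $N_i=0$, whereas (2) requires $N_i=1$. With $N_1=0$ we get $H_1\Pi\eta=x$. For $p=-2$ and $U_1=1$,
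$$
\mathbf P\langle\eta\rangle\ge-2x^2+2x^2=0,\qquad\Psi=-x^2-2a_1^2-(x-y_1)^2 .
$$
The LMIs are again feasible.

## 6. Conclusion

With least-squares coefficients and the misprints corrected, the criterion of Feng, Nguang and Seuret follows for regular solutions from Bessel's inequality, integration by parts and one scalar differential inequality. No Liapunov-Krasovskii theorem and no spectral assumption is required. The stability obtained is exponential, and it extends in the supremum norm to all bounded measurable initial histories.

## References

Carvalho, L. A. V. (1996). On quadratic Liapunov functionals for linear difference equations. *Linear Algebra and its Applications*, 240.

Chaillet, A., Karafyllis, I., Pepe, P. & Wang, Y. (2023). The ISS framework for time-delay systems: a survey. *Mathematics of Control, Signals, and Systems*, 35. arXiv:2206.06167.

Chaillet, A., Orłowski, J. & Pepe, P. (2019). A relaxed Lyapunov-Krasovskii condition for global exponential stability of Lipschitz time-delay systems. *IEEE Conference on Decision and Control*. hal-03114574.

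Damak, S., Di Loreto, M., Lombardi, W. & Andrieu, V. (2013). Stability analysis for a class of linear systems governed by difference equations. arXiv:1312.7210.

Feng, Q. & Nguang, S. K. (2018). General integral inequalities including weight functions. arXiv:1806.01514.

[FNS] Feng, Q., Nguang, S. K. & Seuret, A. (2017). Dissipative analysis of linear coupled differential-difference systems with distributed delays. arXiv:1710.06228.

Feng, Q., Seuret, A., Nguang, S. K. & Xiao, F. (2023). Integral inequalities for the analysis of distributed parameter systems: a complete characterization via the least-squares principle. arXiv:2309.14554.

Feng, Q., Zheng, W. X., Xiao, F. & Wang, X. (2022). Dissipative control of general linear time-delay systems: applications of the Kronecker-Seuret decomposition. arXiv:2202.10397.

Fridman, E. (2002). Stability of linear descriptor systems with delay: a Lyapunov-based approach. *Journal of Mathematical Analysis and Applications*, 273.

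Gu, K. & Liu, Y. (2009). Lyapunov-Krasovskii functional for uniform stability of coupled differential-functional equations. *Automatica*, 45.

Seuret, A., Gouaisbaut, F. & Ariba, Y. (2015). Complete quadratic Lyapunov functionals for distributed delay systems. *Automatica*, 62.
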